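# Stability of Optimal Transport Calibration up to the Boundary of the Admissible Price Set: One Logarithm per Maturity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable semimartingale optimal transport calibration remains when the quotes approach the boundary of the admissible price set, where dual optimizers may fail to exist. We consider one asset with volatility in a band, a strongly convex cost, and finitely many puts at each of $P$ maturities. We prove that a price error $\delta$ moves the optimal law by at most $C(\log\cdots\log(1/\delta))^{-\theta}$ in adapted Wasserstein distance, with $P$ nested logarithms, uniformly on the closed admissible set. For every choice of strikes, maturities and cost, the number of logarithms is optimal, already for the prices of variance swaps. Correspondingly, the multipliers needed to approximate the optimal value grow, in the worst case, as a tower of exactly $P$ exponentials. The upper bound also covers least-squares calibration to quotes that cannot be fitted. The proof relies on estimates for the Hamilton–Jacobi–Bellman feedback that are uniform in the multipliers, obtained from total positivity and a count of tangencies.

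## Introduction

Optimal transport calibration selects a model of least cost among those that reproduce finitely many option prices. When volatility is confined to a band, the prices that can be reproduced form a compact convex set $\mathfrak P$. Chassagneux, Crépey, Loeper and Ruelland [CCLR26b] proved that the optimal law depends continuously on the prices in the interior of the admissible set. Their argument passes through the optimal Lagrange multipliers, which may diverge at the boundary. We ask whether the calibrated model stays stable when they do, and at what rate.

To be specific, let $\mathcal A$ be the set of risk-neutral laws of a log-price whose instantaneous variance $\beta_t$ lies in $[\underline\beta,\overline\beta]$. Let $\Pi(\mathbb Q)$ collect the prices under $\mathbb Q$ of finitely many puts with maturities $\tau_1<\dots<\tau_P=T$. We consider
$$
\mathcal V(\pi):=\inf\Big\{\mathbb E^{\mathbb Q}\int_0^Tf(\beta_t)\,dt:\ \mathbb Q\in\mathcal A,\ \Pi(\mathbb Q)=\pi\Big\},\qquad \mathfrak P:=\Pi(\mathcal A).
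$$

The boundary of $\mathfrak P$ is reached under ordinary circumstances. If the band is too narrow for the market, or if the quotes contain an arbitrage, the best least-squares fit is a boundary point. This remains so under all small perturbations of the quotes.

Write $\log_P$ for the $P$-fold iterated logarithm and $\mathbb P^{\star,\pi}$ for the optimal law. Theorem 3.1 gives $C,\theta>0$ such that, for small $\delta$ and all $\pi,\pi'\in\mathfrak P$,
$$
|\pi-\pi'|\le\delta\quad\Longrightarrow\quad\mathcal{AW}_2(\mathbb P^{\star,\pi},\mathbb P^{\star,\pi'})\le\frac{C}{(\log_P(1/\delta))^{\theta}}.
$$
Theorem 3.2 exhibits prices at distance at most $\delta$ for which the left-hand side is at least $c/\log_P(1/\delta)$. Thus the number of logarithms equals the number of maturities, whatever the number of strikes. The same two bounds, with $R$ in place of $1/\delta$, hold for the worst-case error made by restricting the dual problem to multipliers of size at most $R$.

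The mechanism is as follows. Changing the volatility away from the strikes, during the last $s$ units of time before a maturity, changes the prices at that maturity by about $e^{-c/s}$. It changes later prices by about $s$. A tolerance $\delta$ at one maturity therefore creates a tolerance $1/\log(1/\delta)$ at the next, and this effect can be iterated.

The main work is to show that nothing worse happens. We bound the adapted distance from an arbitrary admissible law to a feedback diffusion in terms of their duality gap, uniformly in the multiplier (Theorem 2.1). For large multipliers the feedback is nearly discontinuous along moving curves, so Lipschitz estimates do not give such a bound. We then shrink the multiplier one maturity at a time, losing one logarithm at each step.

Our setting is one-dimensional and the cost does not depend on time or state, whereas the interior results of [CCLR26b] have neither restriction. We do not identify the best exponent $\theta$.

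Calibration by constrained stochastic control goes back to Avellaneda, Friedman, Holmes and Samperi [AFHS97]. Its transport formulation is developed in [TT13, GLW22]. Samperi [Sam02] studied stability for a regularized problem, and [CCLR26a, CCLR26b] treat nonsmooth payoffs on the whole space. These stability results concern prices with a finite optimal multiplier. The support function of $\mathfrak P$ is the uncertain-volatility price used by Avellaneda and Parás [AP96]. Bose and Murray [BM14] studied boundary data for static maximum-entropy calibration. We know of no earlier modulus of continuity for the calibrated process that is valid up to the boundary.

Our pathwise comparison follows Yamada and Watanabe [YW71], Nakao [Nak72] and Le Gall [LG83], in the quantitative form used by Ngo and Taguchi [NT16]. For discontinuous coefficients, this method uses local times at fixed levels. Here the levels are replaced by curves that move and merge. We control them with the Karlin–McGregor formula [KM59], the decrease of the Sturm zero number [Ang88], and the tangent map from the parabolic Aleksandrov maximum principle [Tso85].

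Section 1 sets up the problem and its dual. Section 2 proves the estimates for large multipliers. Section 3 establishes the global modulus and its optimality. Appendices A and B prove the properties of the feedback used in Section 2.

## 1 The calibration problem and its dual

### 1.1 Notation and probabilistic framework

Fix $x_0\in\mathbb R$, times $0=\tau_0<\dots<\tau_P=T$, and $0<\underline\beta<\overline\beta$. Let $\mathcal A$ be the set of laws on $C([0,T];\mathbb R)$ under which the canonical process satisfies
$$
dX_t=-\tfrac12\beta_t\,dt+\sigma_t\,dW_t,\qquad X_0=x_0,\qquad\sigma_t=\sqrt{\beta_t},\quad\beta_t\in[\underline\beta,\overline\beta].
$$
Here $\beta$ is progressively measurable and $W$ is a Brownian motion in the augmented canonical filtration. More generally, a *band process* is an Itô process started at $x_0$, with instantaneous variance in $[\underline\beta,\overline\beta]$ and drift bounded by $\overline\beta/2$.

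On $\mathcal A$, the adapted Wasserstein metric of [BBBE20] is given by
$$
\mathcal{AW}_2(\mathbb P,\mathbb Q)^2=\inf\mathbb E\Big[\langle X-Y\rangle_T+\Big(\frac12\int_0^T|\beta^X_t-\beta^Y_t|\,dt\Big)^2\Big].
$$
The infimum is over bicausal couplings. These are the couplings under which the past of each process is independent of the whole path of the other, given the past of the other.

Vectors carry the maximum norm $|\cdot|$. We write $\mathcal D:=\partial_x^2-\partial_x$ and $\operatorname{osc}_Ig:=\sup_Ig-\inf_Ig$. The number of sign changes $S(g)$ is the supremum of the integers $n$ such that $g$ takes strictly alternating signs at $n+1$ increasing points, with $S(0)=0$. It is lower semicontinuous under pointwise convergence.

### 1.2 Calibration problem

**Assumption 1 (Payoffs and cost).** At each maturity $\tau_p$, the payoffs are $G_{p,i}(x)=(K_{p,i}-e^x)^+$, $1\le i\le M$, with distinct positive strikes. The cost $f:[\underline\beta,\overline\beta]\to\mathbb R$ is $L$-Lipschitz, $f(\beta)-\mu\beta^2/2$ is convex for some $\mu>0$, and $\min f=0$.

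An example is $f(\beta)=(\beta-\beta_0)^2$ with $\beta_0$ in the band. Assumption 1 is in force throughout. Positive constants $c,C$ may change from line to line. They depend only on $x_0$, the band, the maturities, the strikes, $L$ and $\mu$.

Set
$$
\Pi_{p,i}(\mathbb Q):=\mathbb E^{\mathbb Q}G_{p,i}(X_{\tau_p}),\qquad J(\mathbb Q):=\mathbb E^{\mathbb Q}\int_0^Tf(\beta_t)\,dt.
$$
Under a bicausal coupling, the Kunita–Watanabe inequality gives $d\langle X-Y\rangle_t\ge(\sigma^X_t-\sigma^Y_t)^2dt$. Hence
$$
|J(\mathbb P)-J(\mathbb Q)|\le C\,\mathcal{AW}_2(\mathbb P,\mathbb Q).\tag{1}
$$

By [CCLR26b, Theorem 2.1 and Corollary 2.2], $\mathcal V$ is a supremum of affine functions, and an optimal law exists whenever $\mathcal V(\pi)<\infty$. Since $\mathcal V$ is bounded on its bounded domain $\mathfrak P$, this set is compact and convex.

For $\lambda=(\lambda_1,\dots,\lambda_P)\in(\mathbb R^M)^P$, define
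$$
\Phi_0(\lambda):=\sup_{\mathbb Q\in\mathcal A}\{\lambda\cdot\Pi(\mathbb Q)-J(\mathbb Q)\},\qquad\Delta(\mathbb Q,\lambda):=\Phi_0(\lambda)-\lambda\cdot\Pi(\mathbb Q)+J(\mathbb Q).
$$
The *duality gap* $\Delta$ is convex in $\lambda$ and satisfies $0\le\Delta\le C(1+|\lambda|)$. By biconjugation, $\mathcal V=\Phi_0^*$, so
$$
\inf_\lambda\Delta(\mathbb Q,\lambda)=J(\mathbb Q)-\mathcal V(\Pi(\mathbb Q)).\tag{2}
$$
We also use the restricted dual value $\mathcal V_R(\pi):=\max_{|\lambda|\le R}\{\lambda\cdot\pi-\Phi_0(\lambda)\}$.

### 1.3 The HJB cascade

The Hamiltonian is $h(v):=\max_\beta\{\beta v/2-f(\beta)\}$. It is convex, with $h(0)=0$, $2h'\in[\underline\beta,\overline\beta]$ and $h''\le1/(4\mu)$. Moreover, $2h'(v)=\overline\beta$ for $v\ge2L$ and $2h'(v)=\underline\beta$ for $v\le-2L$.

**Remark 1.1 (Smoothing).** Mollify $h$ at a small scale, subtract the value at zero, and take the conjugate. The resulting cost is uniformly as close to $f$ as we wish. It satisfies Assumption 1 with constants $L+1$ and $\mu$, and its Hamiltonian is smooth. We assume that $h$ is smooth in the rest of this subsection, in Section 2 and in the appendices. No constant depends on its derivatives of order three or more.

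Let $\phi_{P+1}=0$, and solve backward
$$
\partial_t\phi_p+h(\mathcal D\phi_p)=0\ \text{ on }[\tau_{p-1},\tau_p)\times\mathbb R,\qquad\phi_p(\tau_p,\cdot)=\phi_{p+1}(\tau_p,\cdot)+\lambda_p\cdot G_p.
$$
Each problem satisfies comparison and has a unique bounded classical solution [CCLR26a, Sections 3 and 6]. By Schauder theory, the solution is smooth with bounded derivatives away from $\tau_p$. This holds up to $\tau_p$ for terminal data in $C_b^\infty$.

On $[\tau_{p-1},\tau_p)\times\mathbb R$, put
$$
v:=\mathcal D\phi_p,\qquad w:=h(v)=-\partial_t\phi_p,\qquad a:=h'(v),\qquad\sigma^\lambda:=\sqrt{2a}.
$$
Then $\sigma^\lambda=\Sigma(w)$, where $\Sigma:=(2h'\circ h^{-1})^{1/2}$ is smooth, bounded and nondecreasing. Differentiating the equation in time gives
$$
\partial_tw+a\,\mathcal Dw=0.\tag{3}
$$

Let $m_p:=\max_{q\ge p}|\lambda_q|$ and $m_{P+1}:=0$. With $s=\tau_p-t$, we have
$$
|\phi_p|+|\partial_x\phi_p|+s^{-1/2}|\phi_p(t,\cdot)-\phi_p(\tau_p,\cdot)|+s|w|+s^{3/2}|\partial_xw|\le Cm_p.\tag{4}
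$$
The first three bounds follow from comparison, translation invariance and $h(0)=0$. The fourth is the interior estimate for the time derivative [Lie96, Chapter XIV]. The fifth is the interior gradient estimate in one space variable [Kru67], applied to (3). These two estimates depend only on the ellipticity constants.

Let $\mathbb P^\lambda\in\mathcal A$ be the law of the diffusion with local volatility $\sigma^\lambda$. Its equation has a unique strong solution, since $\sigma^\lambda$ is bounded and is Lipschitz in $x$ away from the maturities. Itô's formula, as in [CCLR26b, Proposition 2.7], gives $\Phi_0(\lambda)=\phi_1(0,x_0)$, $\Delta(\mathbb P^\lambda,\lambda)=0$, and
$$
\Delta(\mathbb Q,\lambda)=\mathbb E^{\mathbb Q}\int_0^T\mathcal R(\beta_t,v(t,X_t))\,dt,\qquad\mathcal R(\beta,v):=f(\beta)+h(v)-\tfrac12\beta v.\tag{5}
$$
Strong convexity and the Lipschitz bound on $f$ give, respectively,
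$$
\mathcal R(\beta,v)\ge\tfrac\mu2|\beta-2h'(v)|^2,\qquad\mathcal R(\beta,v)\ge\tfrac14|v|\,|\beta-2h'(v)|\ \text{ if }|v|\ge4L.\tag{6}
$$

## 2 Duality gaps and large multipliers

This section turns a bound on the duality gap into a bound on the adapted distance. It then shows that a large multiplier can be reduced with little increase of the gap.

### 2.1 Uniform estimates for the feedback

For $\rho>0$, let
$$
\mathcal O_\rho:=\Big\{(t,x)\in[0,T]\times\mathbb R:\ \min_{0\le p\le P}|t-\tau_p|\ge\rho,\ |x|\le\log(1/\rho)\Big\}.
$$
The following statements hold for all $\rho\le\rho_0$. The constants, including $\rho_0$, are independent of $\lambda$. The proofs are given in the appendices.

**Proposition 2.1 (Sign changes).** For all $b_0,b_1\in\mathbb R$, the map $t\mapsto S(w(t,\cdot)-b_0-b_1e^x)$ is nondecreasing on each $[\tau_{p-1},\tau_p)$ and is bounded by $N:=2MP+1$.

**Proposition 2.2 (Lower bound on oscillations).** Let $t\in[\tau_{p-1},\tau_p-\rho]$, and let $I\subset\{|x|\le\log(1/\rho)\}$ be an interval of length $r\le1$. Then
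$$
\operatorname{osc}_Iw(t,\cdot)\ge m_p\,r^C\exp(-\rho^{-C}).
$$

**Proposition 2.3 (Occupation estimate).** Every band process $Z$ satisfies
$$
\mathbb E\int_0^T\big(\mathbf 1_{\mathcal O_\rho}|\partial_x\sigma^\lambda|\big)(t,Z_t)\,dt\le\rho^{-C}.
$$

Write $Q_r(\bar t,\bar x):=\{|t-\bar t|\le r^2,\ |x-\bar x|\le r\}$ and $\gamma:=\underline\beta/(2\overline\beta)$.

**Lemma 1 (Small cylinders).** If $r\le\rho\le\bar t$, the graph of a band process meets $Q_{2r}(\bar t,\bar x)$ with probability at most $Cr^\gamma/\rho$.

### 2.2 From the duality gap to the adapted distance

Given $\mathbb Q\in\mathcal A$, let $X^\lambda$ be the diffusion with local volatility $\sigma^\lambda$ driven by the Brownian motion $W$ of $\mathbb Q$. Define
$$
\mathsf d_p(\mathbb Q,\lambda)^2:=\mathbb E\int_0^{\tau_p}|\sigma_t-\sigma^\lambda(t,X^\lambda_t)|^2\,dt.
$$
The process $X^\lambda$ generates the same filtration as $W$, and $W$ is a Brownian motion in the filtration of $X$. The coupling is therefore bicausal, and
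$$
\mathcal{AW}_2(\mathbb Q,\mathbb P^\lambda)\le C\,\mathsf d_P(\mathbb Q,\lambda).\tag{7}
$$

**Theorem 2.1 (Stability uniformly in the multiplier).** There exist $C,\theta>0$ with the following property. Let $\mathbb Q\in\mathcal A$, $\lambda\in\mathbb R^{MP}$, $1\le p\le P$ and $R\ge3$. Suppose that either

1. $\Delta(\mathbb Q,\lambda)\le1/R$, or
2. $|\lambda_p|\ge R$ and $\Delta(\mathbb Q,\lambda)\le\sqrt R$.

Then $\mathsf d_p(\mathbb Q,\lambda)\le C(\log R)^{-\theta}$.

*Proof.* We first compare $\sigma_t$ with the feedback evaluated along $X$, and then compare the two trajectories. Since $\mathsf d_p$ is bounded, we may take $R$ large. Set $\rho:=(\log R)^{-\vartheta}$, where $\vartheta\in(0,1)$ is so small that each of the finitely many powers $\rho^{-C}$ below is at most $\sqrt{\log R}$.

We claim that, for some $c_0>0$,
$$
\eta:=\mathbb E\int_0^{\tau_p}\mathbf 1_{\mathcal O_\rho}(t,X_t)\,|\sigma_t-\sigma^\lambda(t,X_t)|^2\,dt\le R^{-c_0}.\tag{8}
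$$
In case 1, this follows from (5) and the first inequality in (6).

In case 2, the second inequality in (6) shows that the region $\{|w|>R^{3/4}\}$ contributes at most $CR^{-1/4}$. To treat its complement, fix $t<\tau_p$ at distance at least $\rho$ from $\tau_0,\dots,\tau_P$. Consider the components of $\{|w(t,\cdot)|<2R^{3/4}\}$ that meet $\{|w(t,\cdot)|\le R^{3/4}\}$. Unless it is the whole line, each contains a sign change of one of the two functions $w\pm\frac32R^{3/4}$. By Proposition 2.1 there are at most $2N$ of them.

Intersect one such component with $\{|x|\le\log(1/\rho)\}$, and let $r$ be the resulting length. Since $m_q\ge R$ for all $q\le p$, Proposition 2.2 gives
$$
R\min(r,1)^Ce^{-\sqrt{\log R}}\le4R^{3/4}.
$$
Thus $r\le R^{-c}$. By Lemma 1, $X_t$ lies in one of these intervals with probability at most $CR^{-c\gamma}/\rho$. This proves (8).

Now consider the martingale $D:=e^{X^\lambda}-e^X$. Put $\varepsilon:=R^{-c_0/4}$, and let $\Psi$ be the even $C^1$ function with $\Psi(0)=0$ and
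$$
\Psi''(z)=\frac{\mathbf 1_{\{\varepsilon^2\le|z|\le\varepsilon\}}}{|z|\log(1/\varepsilon)}.
$$
Then $|\Psi'|\le1$ and $|z|\le\Psi(z)+\varepsilon$. Let $\zeta$ be the first time at which $|X|$ or $|X^\lambda|$ reaches $\log(1/\rho)$. All moments of $\sup_te^{|X_t|}$ and $\sup_te^{|X^\lambda_t|}$ are bounded. Hence the event $\{\zeta<T\}$ has probability at most $C\rho$, and it contributes at most $C\sqrt\rho$ to $\mathbb E|D_{\tau_p}|$.

For $u\in[0,1]$, the process $Z^u:=uX^\lambda+(1-u)X$ is a band process. Before $\zeta$ we have $e^X\le1/\rho$ and $|X^\lambda-X|\le|D|/\rho$. Since $\sigma^\lambda$ is bounded, it follows that
$$
\frac{d\langle D\rangle_t}{dt}\le CD_t^2+\frac{C|D_t|}{\rho^3}\int_0^1|\partial_x\sigma^\lambda(t,Z^u_t)|\,du+\frac C{\rho^2}|\sigma_t-\sigma^\lambda(t,X_t)|^2.
$$
On the time intervals at distance at least $\rho$ from $\tau_0,\dots,\tau_P$, apply Itô's formula to $\Psi(D_{t\wedge\zeta})$ and use Proposition 2.3 and (8). There remain at most $P+1$ intervals, each of length at most $2\rho$. On each of them the expected increment of $\Psi(D_{t\wedge\zeta})$ is at most $C\sqrt\rho$, because $|\Psi'|\le1$. Altogether,
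$$
\mathbb E|D_{\tau_p}|\le C\Big(\sqrt\rho+\varepsilon+\frac{\rho^{-C}}{\log R}+\frac{\eta}{\rho^2\varepsilon^2}\Big)\le C\sqrt\rho.
$$

The third moment of $D_{\tau_p}$ is bounded, so $\mathbb E\langle D\rangle_{\tau_p}=\mathbb ED_{\tau_p}^2\le C\rho^{1/4}$. Finally,
$$
|\sigma_t-\sigma^\lambda(t,X_t^\lambda)|\le e^{-X_t}\big((d\langle D\rangle_t/dt)^{1/2}+C|D_t|\big).
$$
The left-hand side is bounded, so Cauchy–Schwarz gives $\mathsf d_p^2\le C\rho^{1/8}$. We take $\theta=\vartheta/16$. ∎

### 2.3 Reduction of the multipliers

**Lemma 2 (Shrinking the first $p$ blocks).** Let $\mathbb P\in\mathcal A$ and $|\lambda_p|>R\ge3$. Put $\kappa:=R/|\lambda_p|$ and
$$
\tilde\lambda:=(\kappa\lambda_1,\dots,\kappa\lambda_p,\lambda_{p+1},\dots,\lambda_P).
$$
There is a constant $C_*$ such that, if $\Delta(\mathbb P,\lambda)\le1$ and $C_*(1+m_{p+1})\le\sqrt R$, then
$$
\Delta(\mathbb P,\tilde\lambda)\le\Delta(\mathbb P,\lambda)+C(1+m_{p+1})(\log R)^{-\theta}.
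$$

*Proof.* The vector $\tilde\lambda$ is a convex combination of $\lambda$ and $(0,\dots,0,\lambda_{p+1},\dots,\lambda_P)$. By convexity, $\Delta(\mathbb P,\tilde\lambda)\le C_*(1+m_{p+1})$ for a suitable $C_*$. Case 2 of Theorem 2.1 then gives $\mathsf d_p(\mathbb P,\tilde\lambda)\le C(\log R)^{-\theta}$.

Write $\mathbb Q:=\mathbb P^{\tilde\lambda}$ and
$$
\mathsf A:=\sum_{q\le p}\lambda_q\cdot\Pi_q,\qquad\mathsf B:=\sum_{q>p}\lambda_q\cdot\Pi_q-J.
$$
Then
$$
\Delta(\mathbb P,\tilde\lambda)=\kappa\big(\mathsf A(\mathbb Q)-\mathsf A(\mathbb P)\big)+\mathsf B(\mathbb Q)-\mathsf B(\mathbb P).
$$
If $\mathsf A(\mathbb Q)\ge\mathsf A(\mathbb P)$, replacing $\kappa$ by $1$ bounds this by $\Delta(\mathbb P,\lambda)$.

Otherwise it is at most $\mathsf B(\mathbb Q)-\mathsf B(\mathbb P)$. Let $\widehat{\mathbb P}$ follow $\mathbb P$ until $\tau_p$ and the feedback $\sigma^{\tilde\lambda}$ afterwards. Since $\mathsf A(\widehat{\mathbb P})=\mathsf A(\mathbb P)$, we have $\mathsf B(\widehat{\mathbb P})-\mathsf B(\mathbb P)\le\Delta(\mathbb P,\lambda)$. For both $\widehat{\mathbb P}$ and $\mathbb Q$,
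$$
\mathsf B=\mathbb E\Big[\phi_{p+1}(\tau_p,X_{\tau_p})-\int_0^{\tau_p}f(\beta_t)\,dt\Big].
$$
By (4), $\phi_{p+1}(\tau_p,\cdot)$ is $Cm_{p+1}$-Lipschitz. The coupling of Section 2.2 thus gives
$$
\mathsf B(\mathbb Q)-\mathsf B(\widehat{\mathbb P})\le C(1+m_{p+1})\,\mathsf d_p(\mathbb P,\tilde\lambda).
$$
Adding the two inequalities completes the proof. ∎

## 3 Stability on the whole admissible price set

In this section the Hamiltonian is no longer assumed to be smooth.

### 3.1 A global modulus of continuity

**Theorem 3.1 (Stability up to the boundary).** Under Assumption 1, there exist $C,\theta,\delta_0>0$ such that the following holds with $\omega(\delta):=C(\log_P(1/\delta))^{-\theta}$, for all $\pi\in\mathfrak P$ and $0<\delta\le\delta_0$.

1. The optimal law $\mathbb P^{\star,\pi}$ is unique. If $\mathbb Q\in\mathcal A$ satisfies $|\Pi(\mathbb Q)-\pi|\le\delta$ and $J(\mathbb Q)\le\mathcal V(\pi)+\delta$, then $\mathcal{AW}_2(\mathbb Q,\mathbb P^{\star,\pi})\le\omega(\delta)$.
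2. If $\pi'\in\mathfrak P$ and $|\pi-\pi'|\le\delta$, then
$$
\mathcal{AW}_2(\mathbb P^{\star,\pi},\mathbb P^{\star,\pi'})+|\mathcal V(\pi)-\mathcal V(\pi')|\le\omega(\delta).
$$
3. For $R\ge1/\delta_0$, we have $0\le\mathcal V(\pi)-\mathcal V_R(\pi)\le\omega(1/R)$.

*Proof.* Let $\mathbb P$ be any optimal law for $\pi$, and let $\mathbb Q$ be as in assertion 1. We construct one multiplier of size at most $\delta^{-1/2}$ to which Theorem 2.1 applies for both laws.

By Remark 1.1, replace $f$ with a cost within $\delta/T$ of it whose Hamiltonian is smooth. This changes $J$ and $\mathcal V$ by at most $\delta$. For the new cost, $J(\mathbb Q)\le J(\mathbb P)+3\delta$, and (2) provides $\lambda$ with $\Delta(\mathbb P,\lambda)\le3\delta$.

With $\theta$ from Theorem 2.1, define
$$
R_1:=\delta^{-1/2},\qquad R_{p+1}:=(\log R_p)^{\theta/2}\quad(1\le p<P).
$$
For small $\delta$, these numbers are large and decreasing in $p$, the ratios $R_{p+1}/\sqrt{R_p}$ are small, and $\log R_P\ge c\log_P(1/\delta)$.

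Successively for $p=P,P-1,\dots,1$, apply Lemma 2 with $R=R_p$ if the current multiplier satisfies $|\lambda_p|>R_p$. Otherwise leave the multiplier unchanged. Step $p$ does not alter later blocks, so $m_{p+1}\le R_{p+1}$ when a step $p<P$ is performed. Such a step increases the gap by at most
$$
CR_{p+1}(\log R_p)^{-\theta}=C/R_{p+1}\le C/R_P.
$$
Step $P$ increases it by at most $C(\log R_P)^{-\theta}$. In particular the gap stays below $1$, and the hypotheses of the lemma hold at each step.

The final multiplier satisfies $|\lambda|\le\delta^{-1/2}$ and $\Delta(\mathbb P,\lambda)\le C(\log R_P)^{-\theta}$. Returning to the original cost changes this gap by at most $2\delta$. Taking $\delta=R^{-2}$ proves assertion 3.

For the smoothed cost, we also have
$$
\Delta(\mathbb Q,\lambda)=\Delta(\mathbb P,\lambda)+\lambda\cdot(\pi-\Pi(\mathbb Q))+J(\mathbb Q)-J(\mathbb P)\le\Delta(\mathbb P,\lambda)+C/R_1.
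$$
If step $P$ left the multiplier unchanged, both gaps are at most $C/R_P$, and case 1 of Theorem 2.1 applies. Otherwise $|\lambda_P|=R_P$ and both gaps are bounded, so case 2 applies. In either case, (7) and the triangle inequality through $\mathbb P^\lambda$ give
$$
\mathcal{AW}_2(\mathbb P,\mathbb Q)\le C(\log R_P)^{-\theta}\le\omega(\delta).
$$

If $\mathbb Q$ is another optimal law, letting $\delta\to0$ gives $\mathbb Q=\mathbb P$. This proves assertion 1. For assertion 2, assume by symmetry that $\mathcal V(\pi')\le\mathcal V(\pi)$, take $\mathbb Q=\mathbb P^{\star,\pi'}$, and use (1). ∎

**Corollary 3.1 (Quotes that cannot be fitted).** Let $y\in\mathbb R^{MP}$, and let $\hat y$ be its Euclidean projection onto $\mathfrak P$. Let $\mathbb Q_\varepsilon$ minimize $J(\mathbb Q)+\varepsilon^{-1}|\Pi(\mathbb Q)-y|_2^2$ over $\mathcal A$. For small $\varepsilon$, uniformly in $y$,
$$
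\mathcal{AW}_2(\mathbb Q_\varepsilon,\mathbb P^{\star,\hat y})\le C(\log_P(1/\varepsilon))^{-\theta}.
$$
Moreover, $y\mapsto\mathbb P^{\star,\hat y}$ has modulus of continuity $C\omega$ on $\mathbb R^{MP}$.

*Proof.* For $\pi\in\mathfrak P$, we have $|\pi-y|_2^2\ge|\hat y-y|_2^2+|\pi-\hat y|_2^2$. Comparison with $\mathbb P^{\star,\hat y}$ therefore gives
$$
J(\mathbb Q_\varepsilon)+\varepsilon^{-1}|\Pi(\mathbb Q_\varepsilon)-\hat y|_2^2\le\mathcal V(\hat y).
$$
Apply assertion 1 with $\delta=C\sqrt\varepsilon$. The last statement follows from assertion 2, since the projection is Lipschitz. ∎

### 3.2 Optimality of the number of logarithms

Let $\mathbb P^0$ have constant variance $\beta_p^0$ on each $(\tau_{p-1},\tau_p)$, alternating between $\overline\beta$ and $\underline\beta$. Choose the parity so that $\beta^0_P$ is not the minimizer of $f$. Put $\pi^0:=\Pi(\mathbb P^0)$.

**Theorem 3.2 (Each maturity costs one logarithm).** Under Assumption 1, there is $c>0$ such that, for all large $R$,
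$$
\mathcal V(\pi^0)-\mathcal V_R(\pi^0)\ge\frac c{\log_PR}.\tag{9}
$$
For every small $\delta$, there is $\pi^\delta\in\mathfrak P$ with $|\pi^\delta-\pi^0|\le\delta$ such that each of
$$
\mathcal V(\pi^0)-\mathcal V(\pi^\delta),\qquad\mathcal{AW}_2(\mathbb P^{\star,\pi^\delta},\mathbb P^{\star,\pi^0}),\qquad\max_p\Big|\mathbb E^{\mathbb P^{\star,\pi^\delta}}\langle X\rangle_{\tau_p}-\mathbb E^{\mathbb P^{\star,\pi^0}}\langle X\rangle_{\tau_p}\Big|
$$
is at least $c/\log_P(1/\delta)$.

*Proof.* We test a multiplier with small gap against explicit perturbations of $\mathbb P^0$. This forces each block to be exponentially larger than the next.

The Black–Scholes put price $\mathrm{BS}(V,x;K)$, with remaining total variance $V$, satisfies
$$
\partial_V\mathrm{BS}=\frac K{2\sqrt{2\pi V}}\exp\Big(-\frac{(x-\log K-V/2)^2}{2V}\Big)>0.\tag{10}
$$
If $\mathbb Q\in\mathcal A$ agrees with $\mathbb P^0$ until $\tau_{p-1}$, Itô's formula gives
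$$
\Pi_{p,1}(\mathbb Q)-\pi^0_{p,1}=\mathbb E^{\mathbb Q}\int_{\tau_{p-1}}^{\tau_p}(\beta_t-\beta^0_p)\,\partial_V\mathrm{BS}\big(\beta_p^0(\tau_p-t),X_t;K_{p,1}\big)\,dt.
$$
The integrand has constant sign. By induction on $p$, $\mathbb P^0$ is the only law in $\mathcal A$ with prices $\pi^0$. Hence $\mathbb P^{\star,\pi^0}=\mathbb P^0$.

Put $\iota_p=1$ if $\beta_p^0=\overline\beta$, and $\iota_p=-1$ otherwise. For $p<P$, let $\beta^1_p$ be the other endpoint of the band. Let $\beta_P^1$ be the minimizer of $f$. Take a nondegenerate compact interval $I$ and $s\le\frac12\min_q(\tau_q-\tau_{q-1})$. Define $\mathbb Q=\mathbb Q(p,I,s)$ from $\mathbb P^0$ by using variance $\beta_p^1$ during $[\tau_p-s,\tau_p]$ on the event $\{X_{\tau_p-s}\in I\}$.

Then $\Pi_{q,i}(\mathbb Q)-\pi^0_{q,i}=-\iota_pu_{q,i}$, where $u_{q,i}\ge0$ and $u_{q,i}=0$ for $q<p$. The Gaussian density of $X_{\tau_p-s}$ is bounded below on $I$, so (10) gives:

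- $cs\le u_{q,i}\le Cs$ if $q>p$;
- $u_{p,i}\le Ce^{-c/s}$ if $\log K_{p,i}\notin I$;
- $u_{p,i}\ge cs$ if $\log K_{p,i}$ lies in the interior of $I$.

Only finitely many intervals will be used, so the dependence of the constants on $I$ is harmless. Fix one interval $I_0$ that contains no log-strike.

Suppose that $\Delta(\mathbb P^0,\lambda)\le\varepsilon$. By the definition of $\Phi_0$, each of these perturbations satisfies
$$
-\iota_p\sum_{q\ge p}\lambda_q\cdot u_q+J(\mathbb P^0)-J(\mathbb Q)\le\varepsilon.\tag{11}
$$
We prove by backward induction that, for small $\varepsilon$,
$$
|\lambda_P|\ge e^{c/\varepsilon},\qquad|\lambda_p|\ge e^{c|\lambda_{p+1}|}\quad(p<P).\tag{12}
$$
For $\mathbb Q(P,I_0,s)$, the cost decreases by at least $c_1s$. Thus (11) gives $c_1s-C|\lambda_P|e^{-c/s}\le\varepsilon$. The choice $s=2\varepsilon/c_1$ proves the first inequality.

Now let $p<P$, and assume (12) for all larger indices. Then $1+m_{p+2}=o(1)|\lambda_{p+1}|$, where $o(1)$ tends to zero with $\varepsilon$, uniformly over the multipliers considered. Apply (11) to $\mathbb Q(p+1,I,s)$, where $I$ is a neighborhood of $\log K_{p+1,i}$ containing no other log-strike of that maturity. For fixed $s$, we obtain
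$$
(\iota_{p+1}\lambda_{p+1,i})^-\le Cs^{-1}\big(e^{-c/s}+o(1)\big)|\lambda_{p+1}|.
$$
Since $s$ can be arbitrarily small, all these negative parts are $o(1)|\lambda_{p+1}|$.

Next apply (11) to $\mathbb Q(p,I_0,s)$. Here $-\iota_p=\iota_{p+1}$, and the cost changes by at most $Cs$. For small $\varepsilon$, uniformly in $s$, we get
$$
c_2s|\lambda_{p+1}|-C|\lambda_p|e^{-c/s}\le1.
$$
The choice $s=2/(c_2|\lambda_{p+1}|)$ completes the proof of (12).

It follows that $\log_P|\lambda|\ge c_3/\varepsilon$. With $\varepsilon=c_3/(2\log_PR)$, no multiplier with $|\lambda|\le R$ has gap at most $\varepsilon$. This is (9).

By the minimax theorem,
$$
\mathcal V_R(\pi^0)=\min_{\pi\in\mathfrak P}\{\mathcal V(\pi)+R|\pi-\pi^0|_1\}.
$$
A minimizer lies within $C/R$ of $\pi^0$. Take $R=C/\delta$ and call the minimizer $\pi^\delta$. The first lower bound follows from (9), and the second from (1). Finally, $\beta_t-\beta^0_p$ has constant sign on each interval under every $\mathbb Q\in\mathcal A$. Hence
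$$
J(\mathbb P^0)-J(\mathbb Q)\le L\sum_p\Big|\mathbb E^{\mathbb Q}\int_{\tau_{p-1}}^{\tau_p}(\beta_t-\beta_p^0)\,dt\Big|,
$$
which gives the third. ∎

**Remark 3.1 (Consequences and scope).** No power of $1/\log_{P-1}(1/\delta)$ is a modulus of continuity on $\mathfrak P$, where $\log_0$ is the identity. In particular, a global Hölder estimate fails even for a single put. By density and continuity, the same obstruction applies to estimates that are uniform on the relative interior of $\mathfrak P$.

Write $\exp_P$ for the inverse of $\log_P$. Multipliers of size $\exp_P(C\varepsilon^{-1/\theta})$ always approximate the value within $\varepsilon$, and size $\exp_P(c/\varepsilon)$ is necessary at $\pi^0$. Our bounds differ only in the power at the top of this tower.

## A Total positivity and oscillations

For $\tau_{p-1}\le t<t'<\tau_p$, let $\mathsf P_{t,t'}$ be the transition kernel of the diffusion with generator $a\mathcal D$. We use three classical facts.

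**(F1)** [KM59] Let $x_1<\dots<x_n$, and let $I_1<\dots<I_n$ be disjoint intervals. Then $\det(\mathsf P_{t,t'}(x_i,I_j))$ is the probability that $n$ independent copies of the diffusion, started at the points $x_i$, never meet and end in the respective intervals $I_i$.

**(F2)** [Kar68, Chapter 5] The kernel is therefore totally positive, and $S(\mathsf P_{t,t'}g)\le S(g)$ whenever $\mathsf P_{t,t'}|g|<\infty$.

**(F3)** [Bas98, Section I.8] Consider an Itô process with bounded drift and variance in $[\underline\beta,\overline\beta]$. It stays within $1/6$ of a given straight line issued from its starting point, over a time at most $2$, with probability at least $c$. The constant depends only on the coefficient bounds and on a bound for the slope.

*Proof of Proposition 2.1.* Put $l(x):=b_0+b_1e^x$. By (3) and $\mathcal Dl=0$,
$$
w(t,\cdot)-l=\mathsf P_{t,t'}\big(w(t',\cdot)-l\big).
$$
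Monotonicity follows from (F2). It remains to show that crossing a maturity backward adds at most $2M$ sign changes.

Let $b:=h^{-1}\circ l$ and $v^+:=\mathcal D\phi_{p+1}(\tau_p,\cdot)$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near the points $\log K_{p,i}$ and supported within $\varepsilon$ of them. Choose smooth probability densities $\xi_i$ supported in the respective intervals where $\chi=1$. Define
$$
v^\varepsilon:=b+(1-\chi)(v^+-b)+\sum_i\lambda_{p,i}K_{p,i}\xi_i,
$$
$$
g^\varepsilon(x):=\phi_{p+1}(\tau_p,x)+\int(e^z-e^x)^+e^{-z}(v^\varepsilon-v^+)(z)\,dz.
$$
Then $S(v^\varepsilon-b)\le S(v^+-b)+2M$. Since $\mathcal D(e^z-e^x)^+=e^z\delta_z$, we have $\mathcal Dg^\varepsilon=v^\varepsilon$. Moreover, $g^\varepsilon\in C_b^\infty$, and $g^\varepsilon\to\phi_p(\tau_p,\cdot)$ uniformly as $\varepsilon\to0$.

The solution with terminal datum $g^\varepsilon$ is smooth up to $\tau_p$, so (F2) applies to it up to that time. As $h$ is increasing, the corresponding function $w^\varepsilon$ satisfies $S(w^\varepsilon(t,\cdot)-l)\le S(v^\varepsilon-b)$. Comparison and interior estimates give $w^\varepsilon\to w$ pointwise for $t<\tau_p$. Therefore
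$$
S(w(t,\cdot)-l)\le S(h(v^+)-l)+2M.
$$
For $p=P$, we have $v^+=0$ and $S(l)\le1$. Backward induction concludes the proof. ∎

*Proof of Proposition 2.2.* We argue by backward induction on $p$, decreasing $\rho_0$ as needed. We first find an oscillation of order $m_p$ shortly before the maturity. We then transfer it to every small interval at earlier times. We may assume $m_p>0$.

For a compact interval $U$, let $[g]_U$ be the uniform distance on $U$ from $g$ to $\operatorname{span}\{1,x,e^x\}$. Solving the differential equation for $g$ gives
$$
[g]_U\le C_U\operatorname{osc}_U\mathcal Dg.
$$
Conversely, if $\operatorname{osc}_U\mathcal Dg\ge cm$ and $|\partial_x\mathcal Dg|\le Cm$, then $[g]_U\ge c'm$. To see this, integrate $\mathcal Dg$ against the difference of two smooth probability densities of small fixed width, placed near its extrema, and integrate by parts.

Fix $U$ containing all log-strikes in its interior, and a subinterval $U'$ containing none. Let $g:=\phi_p(\tau_p,\cdot)$. The puts have distinct kinks, so they are linearly independent modulo $\operatorname{span}\{1,x,e^x\}$ on $U$. With (4), this gives
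$$
[g]_U\ge c|\lambda_p|-Cm_{p+1}.
$$
On $U'$ the puts belong to this span. The induction hypothesis at a fixed $\rho$, the bound (4) and the converse just noted give
$$
[g]_U\ge[\phi_{p+1}(\tau_p,\cdot)]_{U'}\ge cm_{p+1}.
$$
Here we used that $h$ is bi-Lipschitz. For $p=P$ this inequality is trivial. Together, the two bounds imply $[g]_U\ge cm_p$.

Put $t':=\tau_p-\rho/2$. By (4), $[\phi_p(t',\cdot)]_U\ge cm_p$ for small $\rho$, and hence $\operatorname{osc}_Uw(t',\cdot)\ge cm_p$.

Write $I=[x_*,x_*+r]$, $y:=w(t,x_*)$, $n:=N+2$ and $d:=\rho^2$. By the gradient bound in (4), there is an interval in $U$ of length $c\rho^{3/2}$ on which
$$
|w(t',\cdot)-y|\ge c_1m_p.\tag{13}
$$
For small $\rho$, it contains $n$ intervals $I_j:=[z+jd-d/3,\ z+jd+d/3]$, $1\le j\le n$. Let $k\ge0$ be the least integer with $n2^{-k}d\le r$. Then $k\le1+\log(1/r)/\log2$, and the points $x_j:=x_*+j2^{-k}d$ lie in $I$.

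We claim that the matrix $\mathsf M:=(\mathsf P_{t,t'}(x_i,I_j))$ satisfies
$$
\det\mathsf M\ge r^C\exp(-\rho^{-C}).\tag{14}
$$
We prescribe piecewise linear guiding paths for $n$ particles. During each of the first $k$ steps, their spacing doubles from its current value $d'$ to $2d'$, in time $d'^2$. After a total time of at most $d^2$, they have reached the points $x_*+jd$. They then move in parallel, at constant speed, to reach the points $z+jd$ at time $t'$. Divide this second stage into at most $T\rho^{-4}$ steps of duration between $d^2$ and $2d^2$. The speed is at most $8\rho^{-1}\log(1/\rho)$, so each step moves the paths by at most $d$.

Consider a step with initial spacing $d'$, and a particle that starts within $d'/6$ of its guiding path. By (F3) and scaling, with probability at least $c$ it stays within $d'/3$ of the path and ends within $d'/6$ of it. If all particles do so at all steps, they never meet and they end in the intervals $I_j$. Thus (F1) gives $\det\mathsf M\ge c^{\,n(k+T\rho^{-4})}$, which proves (14).

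Take any $\alpha>\operatorname{osc}_Iw(t,\cdot)$, and solve $\mathsf Mu=((-1)^i\alpha)_i$. By Cramer's rule, $|u|\le n!\,\alpha/\det\mathsf M$. Suppose that $|u|<c_1m_p$. By (13), the function
$$
\tilde g:=w(t',\cdot)-y+\sum_ju_j\mathbf 1_{I_j}
$$
has the same sign as $w(t',\cdot)-y$ everywhere, so $S(\tilde g)\le N$. However,
$$
\mathsf P_{t,t'}\tilde g(x_i)=w(t,x_i)-y+(-1)^i\alpha
$$
alternates in sign at $N+2$ points. This contradicts (F2). Hence $\alpha\ge c_1m_p\det\mathsf M/n!$, and (14) gives the result. ∎

## B Occupation estimates for the feedback

*Proof of Lemma 1.* Put $s:=\bar t+5r^2-t$, $z:=x-\bar x$ and $k:=1/(4\overline\beta)$. Consider $\psi:=s^{-\gamma/2}e^{-kz^2/s}$. For variance $\beta$ in the band and drift $b$,
$$
\frac{\partial_t\psi+\frac12\beta\,\partial_x^2\psi+b\,\partial_x\psi}{\psi}=\frac{\gamma/2-k\beta}s-k(1-2k\beta)\frac{z^2}{s^2}-\frac{2kbz}s\le2kb^2.
$$
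Thus $e^{-Ct}\psi(t,Z_t)$ is a nonnegative supermartingale while $s\ge r^2$. It starts below $1/\rho$, and $\psi\ge cr^{-\gamma}$ on $Q_{2r}$. Optional stopping gives the claim. ∎

Fix $p$ with $m_p>0$; if $m_p=0$, then $w=0$ on the corresponding interval and there is nothing to prove. From now on, all sets are intersected with $(\tau_{p-1},\tau_p)\times\mathbb R$, and subscripts on $w$ denote derivatives.

**Lemma 3 (Counting tangencies).** For $y\in\mathbb R$ and $\kappa>0$, let $E_\kappa:=\mathcal O_{\rho/2}\cap\{|w-y|+|w_x|\le\kappa\}$. Then
$$
\iint_{E_\kappa}(\mathcal Dw)^2\,dx\,dt\le C\kappa^2\rho^{-2}.
$$

*Proof.* Define $\Theta:=(w-w_x,\ e^{-x}w_x)$. The identity $\Theta(t,x)=(b_0,b_1)$ says that $l=b_0+b_1e^x$ is tangent to $w(t,\cdot)$ at $x$. We have
$$
\partial_x\Theta=\mathcal Dw\,(-1,e^{-x}),\qquad\partial_t\Theta=(w_t,0)+w_{tx}(-1,e^{-x}).
$$
By (3), the Jacobian of $\Theta$ has absolute value $ae^{-x}(\mathcal Dw)^2$.

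At a tangency with $\mathcal Dw\ne0$, the function $w-l$ has a double zero. Its second space derivative there is $\mathcal Dw$, and its time derivative is $-a\mathcal Dw$. Slightly later, its sign at this point is therefore opposite to its sign at two fixed nearby points, one on each side. Consequently, $k$ such tangencies at time $t$ give
$$
S(w(t+\varepsilon,\cdot)-l)\ge S(w(t,\cdot)-l)+2k
$$
for small $\varepsilon>0$. By Proposition 2.1, every point of $\mathbb R^2$ has at most $N/2$ preimages with nonzero Jacobian.

The image $\Theta(E_\kappa)$ lies in a rectangle of area $8\kappa^2/\rho$, and $e^{-x}\ge\rho/2$ on $E_\kappa$. The area formula gives the bound. ∎

*Proof of Proposition 2.3.* We reduce the estimate to one level set of $w$. We cover this set by cells on which $w$ is close to linear, and use Lemma 3 to show that few small cells are needed.

Let $\ell^y$ be the local time at $y$ of the semimartingale $w(t,Z_t)$ on $[\tau_{p-1},\tau_p-\rho/2]$. We have $\partial_x\sigma^\lambda=\Sigma'(w)w_x$, with $\Sigma'\ge0$ and $\int\Sigma'\le C$. By the occupation-time formula, it suffices to prove, uniformly in $y$, that
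$$
\mathbb E\int\frac{\mathbf 1_{\mathcal O_\rho\cap\{w_x\ne0\}}}{|w_x|}(t,Z_t)\,d\ell^y_t\le\rho^{-C}.\tag{15}
$$

*Flat cells.* For dyadic $r\le\rho$, partition the plane into the nested dyadic rectangles of duration $r^2$ and width $r$. Call such a rectangle a *cell* if it meets $\mathcal O_\rho\cap\{w=y\}$. Write $Q_s$ for the cylinders about its center $(\bar t,\bar x)$. Then $Q_{3r}\subset\mathcal O_{\rho/2}$.

Call the cell *flat* if, for some $\kappa>0$,
$$
|w_x|\ge\frac\kappa{C_0}\quad\text{and}\quad|w_x|+\frac{|w-y|}r\le\kappa\quad\text{on }Q_{2r},\qquad\iint_{Q_{2r}}(\mathcal Dw)^2\le\kappa^2r.\tag{16}
$$
The constant $C_0\ge5$ is chosen below. Consider a point of $\mathcal O_\rho\cap\{w=y\}$ with $w_x\ne0$. By smoothness, all sufficiently small cells containing it are flat, with $\kappa$ equal to four times $|w_x|$ at that point.

*Contribution of a flat cell.* Take a smooth cutoff $\chi\ge0$, equal to $1$ on $Q_r$ and supported inside $Q_{2r}$, with $|\chi|+r|\chi_x|+r^2(|\chi_t|+|\chi_{xx}|)\le C$. Apply the Itô–Tanaka formula to $(\chi|w-y|)(t,Z_t)$. By (3) and (16),
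$$
\mathbb E\int\chi(t,Z_t)\,d\ell^y_t\le C\,\mathbb E\int\big(\mathbf 1_{Q_{2r}}(\kappa/r+|\mathcal Dw|)\big)(t,Z_t)\,dt.
$$
After scaling, Krylov's estimate [Kry80, Chapter 2] states that, for every stopping time $\zeta$ and every $g\in L^2(\mathbb R^2)$,
$$
\mathbb E\Big[\int_\zeta^{(\zeta+8r^2)\wedge T}|g(t,Z_t)|\,dt\ \Big|\ \mathcal F_\zeta\Big]\le Cr^{1/2}\|g\|_{L^2}.
$$
Our integrand has $L^2$ norm at most $C\kappa r^{1/2}$. Apply the estimate at the entrance time of $Q_{2r}$, and use Lemma 1 with $\rho/2$. Since $|w_x|\ge\kappa/C_0$, the cell contributes at most
$$
Cr^{1+\gamma}/\rho\tag{17}
$$
to (15).

*Number of cells that are not flat.* For a cell of width $r$, put
$$
\kappa_s:=\sup_{Q_s}\big(|w_x|+|w-y|/r\big).
$$
Proposition 2.2 and (4) give
$$
m_pr^C\exp(-\rho^{-C})\le\kappa_{2r}\le\kappa_{3r}\le m_p\rho^{-2}/r.\tag{18}
$$
Choose an integer $n\le\rho^{-C}+C\log(1/r)$ such that the ratio of the extreme terms in (18) is at most $e^n$. By the pigeonhole principle, there are $s$ and $s'=s+r/n$ in $[2r,3r]$ with $\kappa_{s'}\le e\kappa_s$. Put
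$$
\mathcal E:=\frac1r\iint_{Q_{s'}}(\mathcal Dw)^2.
$$

The function $g:=e^{\bar x-x}w_x$ satisfies $g_x=e^{\bar x-x}\mathcal Dw$ and, by (3),
$$
g_t+(ag_x)_x+ag_x=0.
$$
Testing this equation shows that a smoothly weighted spatial mean of $g$ varies by at most $C\sqrt{\mathcal E}$ over the duration of $Q_{s'}$. By Poincaré's inequality in $x$, there is a constant $b$ such that the average of $|g-b|^2$ over $Q_{s'}$ is at most $C\mathcal E$.

For solutions of this divergence-form equation, the value at the center of a cylinder is bounded by $C$ times the quadratic mean over that cylinder [Lie96, Chapter VI]. The constant depends only on the bounds on $a$. Applying this to $g-b$ on cylinders of radius $r/n$ gives
$$
\sup_{Q_s}|g-b|\le C_1n^{3/2}\sqrt{\mathcal E}.\tag{19}
$$
By (3), the spatial mean of $w$ on $Q_s$ varies in time by at most $Cr\sqrt{\mathcal E}$. Also, $w$ takes the value $y$ in $Q_s$. Enlarging $C_1\ge1$, we deduce
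$$
\kappa_s\le C_1\big(|b|+n^{3/2}\sqrt{\mathcal E}\big).\tag{20}
$$

Suppose that $n^{3/2}\sqrt{\mathcal E}\le\kappa_s/(8C_1^2)$. Then (19) and (20) give $|w_x|\ge\kappa_s/(2C_1)$ on $Q_s$. With $C_0:=\max(5,2C_1)$ and $\kappa=\kappa_s$, the cell is flat. Hence a cell that is not flat satisfies
$$
\iint_{Q_{s'}}(\mathcal Dw)^2\ge cn^{-3}\kappa_s^2r,\qquad Q_{s'}\subset E_{e\kappa_s}.
$$

By (18), such cells fall into $n$ classes, in each of which $\kappa_s$ lies in a fixed interval $[\kappa,e\kappa]$. The cylinders $Q_{3r}$ have bounded overlap. Lemma 3, applied to $E_{e^2\kappa}$, shows that each class has at most $Cn^3\rho^{-2}/r$ members. Thus the number of cells of width $r$ that are not flat is at most
$$
\rho^{-C}r^{-1}\log^4(1/r).\tag{21}
$$

*Summation.* The measure $d\ell^y$ is carried by the times at which $w(t,Z_t)=y$. Assign each point of $\mathcal O_\rho\cap\{w=y,\ w_x\ne0\}$ to the largest flat cell containing it. There are at most $\rho^{-C}$ cells of the largest allowed width. Every other selected cell is one of the eight children of a cell that is not flat. By (17) and (21), the left-hand side of (15) is at most
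$$
\rho^{-C}\Big(1+\sum_{r\le\rho\ \mathrm{dyadic}}r^\gamma\log^4(1/r)\Big).
$$
The series is bounded by a constant, which proves (15). Summing over $p$ completes the proof. ∎
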